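# ON THE SUFFICIENCY OF M-STATIONARITY IN SEMI-INFINITE MINIMAX PROGRAMMING WITH AFFINE SWITCHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when M-stationarity implies local weak efficiency for all convex multiobjective semi-infinite programs of minimax form that share a continuous family of linear forms $\langle a(t),x\rangle$, $t\in T$, and a system of affine switching constraints. Each branch of the switching constraints determines a space of functions on $T$. Suppose that $T$ is a compact, connected and locally connected metric space, that no $x\neq0$ gives a function vanishing on an open set, and that the point evaluations are pairwise independent on one branch space. We prove that the implication holds exactly when the branches coincide or all branch spaces are Haar spaces of the same dimension. The second case requires $T$ to be an arc or a circle. For one-sided programs, with $a$ of class $C^1$ on an interval or analytic on a domain, and under coercivity and nondegeneracy conditions, only the first case remains. These results also decide local weak duality of Wolfe and Mond-Weir types.

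**Keywords.** Haar space; M-stationarity; Multiobjective semi-infinite programming; Switching constraints; Weak duality.

**2020 Mathematics Subject Classification.** 90C34, 90C29, 90C46, 41A50.

## 1. INTRODUCTION

Consider the multiobjective semi-infinite program with switching constraints

$$\begin{cases}\min & f(x)=(f_1(x),\dots,f_m(x)),\\ \text{s.t.} & g_t(x)\le 0,\ \forall t\in T,\\ & h_k(x)=0,\ \forall k\in K=\{1,\dots,q\},\\ & G_i(x)H_i(x)=0,\ \forall i\in I=\{1,\dots,l\},\end{cases}\tag{1.1}$$

with feasible set $\Pi\subset\mathbb R^n$. Here $T$ is a compact metric space, $h_k,G_i,H_i$ are affine, and

$$f_j(x)=\max_{t\in T}\psi_j\big(t,\langle a(t),x\rangle\big),\qquad g_t(x)=\psi_0\big(t,\langle a(t),x\rangle\big).\tag{1.2}$$

The map $a:T\to\mathbb R^n$ is continuous, and each $\psi_j:T\times\mathbb R\to\mathbb R$ is continuous and convex in its second argument. This form covers uniform approximation of several targets within tolerance bands. It also covers sup-norm tracking with state constraints, where $\langle a(t),x\rangle$ is the state produced by a discretized control $x$.

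Mehlitz [2] introduced weak, Mordukhovich (M-) and strong (S-) stationarity for switching constraints; see also [3]. M-stationarity is necessary for optimality under mild constraint qualifications, but it may leave feasible descent directions, and this has led to sharper concepts [4, 5]. For equilibrium constraints, Ye [6] and Pandey and Mishra [7] obtained sufficiency from generalized convexity together with further restrictions, notably on the signs of the multipliers.

Jennane, Kalmoun and Lafhim [1] studied (1.1) with locally Lipschitz data, and stated sufficiency and weak duality theorems for M-multipliers under invexity. These statements need an additional hypothesis. For example, the origin is M-stationary for

$$\min\{(x_1+1)^2+x_2^2:\ x_1x_2=0\}$$

and meets the assumptions of [1, Theorem 4.1(ii)], yet it is not a local minimizer.

In this paper, we ask what the missing hypothesis is. We fix $a$ and the affine data, let the $\psi_j$ vary, and determine when M-stationarity always implies local weak efficiency. The answer is expressed through the spaces of functions $t\mapsto\langle a(t),v\rangle$, where $v$ runs over the directions of one branch. We assume unique continuation: no $v\ne0$ gives a function vanishing on an open set.

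- Let $T$ be connected and locally connected, and let the point evaluations be pairwise independent on one branch space. Then M-stationarity is sufficient if and only if the branches coincide or all branch spaces are Haar spaces of the same dimension (Theorem 4.1). In the Haar case it certifies solutions that are not S-stationary.
- Let the $\psi_j$ be nondecreasing, and let $a$ be $C^1$ on an interval or analytic on a domain. Under coercivity and nondegeneracy conditions, M-stationarity is sufficient only if the branches coincide (Theorem 4.2).

The closest model for Theorem 4.1 is the theorem of Haar [8] and Mairhuber [9] on uniqueness of best approximations. That Haar branches give sufficiency rests on classical alternation [10]. Our main contribution is the converse, which we have not found in the literature. It is a rigidity statement for two function spaces that share a hyperplane and have the same oriented matroid [11]. Its proof uses an analogue, for merely continuous real functions, of the trisecant lemma of algebraic geometry [12]. A rigidity theorem of related flavour, for order types of planar measures whose supports have interior points, is due to Goaoc et al. [13].

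Section 2 collects definitions and elementary facts. Section 3 reduces the question to a comparison of sign patterns, and Section 4 contains the two classifications. Section 5 treats duality, and Section 6 concludes.

## 2. PRELIMINARIES

Let $\bar x$ satisfy the equality and switching constraints. Put $T(\bar x)=\{t:g_t(\bar x)=0\}$ and

$$I_G=\{i:G_i(\bar x)=0\ne H_i(\bar x)\},\quad I_H=\{i:G_i(\bar x)\ne0=H_i(\bar x)\},\quad I_{GH}=\{i:G_i(\bar x)=H_i(\bar x)=0\}.$$

A point $\bar x\in\Pi$ is a *local weak efficient solution* if no $x\in\Pi$ near $\bar x$ satisfies $f(x)<f(\bar x)$ componentwise. It is *M-stationary* if there are $\lambda\in\mathbb R^m_+$ with $\sum_j\lambda_j=1$, a finitely supported $\lambda^g\ge0$, and real vectors $\lambda^h,\lambda^G,\lambda^H$ such that

$$\begin{gathered}0\in\sum_j\lambda_j\partial f_j(\bar x)+\sum_{t\in T(\bar x)}\lambda^g_t\partial g_t(\bar x)+\sum_k\lambda^h_k\nabla h_k+\sum_i\big(\lambda_i^G\nabla G_i+\lambda_i^H\nabla H_i\big),\\ \lambda^G_i=0\ (i\in I_H),\qquad\lambda^H_i=0\ (i\in I_G),\qquad\lambda^G_i\lambda^H_i=0\ (i\in I_{GH}).\end{gathered}\tag{2.1}$$

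It is *S-stationary* if one can take $\lambda_i^G=\lambda_i^H=0$ on $I_{GH}$. Since $f_j$ and $g_t$ are convex, $\partial$ is also the Clarke subdifferential.

For a bipartition $B=(B_1,B_2)$ of $I_{GH}$, define the *branch* $L_B$ and the *branch space* $W_B$ by

$$L_B=\big\{\nabla h_k\ (k\in K),\ \nabla G_i\ (i\in I_G\cup B_1),\ \nabla H_i\ (i\in I_H\cup B_2)\big\}^\perp,\qquad W_B=\{\langle a(\cdot),v\rangle:v\in L_B\}.$$

**Definition 2.1.** Fix $m$, $a$ and the affine data. The *two-sided class* $\mathscr C_\pm$ consists of all problems (1.1)-(1.2). The *one-sided class* $\mathscr C_+$ consists of those in which every $\psi_j(t,\cdot)$ is nondecreasing. M-stationarity is *sufficient at $\bar x$* for a class if $\bar x$ is a local weak efficient solution of every problem of the class for which it is feasible and M-stationary.

**Definition 2.2.** Let $W\subset C(T)$ have dimension $d$, and let $\delta_t$ denote evaluation at $t$.

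- Points $t_1,\dots,t_p$ are *independent on $W$* if $\delta_{t_1},\dots,\delta_{t_p}$ are linearly independent in $W^*$.
- $W$ is *separating* if any two distinct points are independent on it. It is a *Haar space* if any $d$ distinct points are.
- A finite set $A\subset T\times\{\pm1\}$ is *balanced on $W$* if $\sum_{(t,\sigma)\in A}\mu_{t,\sigma}\,\sigma\delta_t=0$ on $W$ for some nonzero $\mu\ge0$. We identify $T$ with $T\times\{1\}$.
- A zero of $w\in W$ is *nodal* if $w$ takes both signs in each of its neighbourhoods.

The nonnegative relations on $A$ form a pointed polyhedral cone, and the supports of its extreme rays are the minimal balanced subsets of $A$. On a minimal balanced set the linear relation is unique up to a factor and has no zero coefficient. Such a set therefore has at most $d+1$ elements. By Gordan's theorem, $A$ is not balanced if and only if some $w\in W$ satisfies $\sigma w(t)<0$ on $A$.

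**Lemma 2.1** ([14, Chapter VI])**.** *The set $\partial f_j(x)$ is the convex hull of the vectors $\xi a(t)$, where $t$ attains the maximum in (1.2) and $\xi$ is a subgradient of $\psi_j(t,\cdot)$ at $\langle a(t),x\rangle$. Likewise, $\partial g_t(x)$ consists of the vectors $\xi a(t)$ with $\xi$ a subgradient of $\psi_0(t,\cdot)$ at $\langle a(t),x\rangle$.*

Write $\mathscr E=\{\langle a(\cdot),x\rangle:x\in\mathbb R^n\}$. Our unique continuation assumption is the following.

**(UC)** If $\langle a(\cdot),x\rangle$ vanishes on a nonempty open subset of $T$, then $x=0$.

It holds, for instance, when the components of $a$ are linearly independent analytic functions on a connected domain.

**Lemma 2.2.** *Assume (UC).*

*(i) If $F\subset\mathscr E$ is a subspace and $p\le\dim F$, then the $p$-tuples independent on $F$ form an open dense subset of $T^p$.*

*(ii) If $w\in\mathscr E$ takes both signs on a connected open set $O$, then it has a nodal zero in $O$.*

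*(iii) If all branch spaces have dimension $d$ and the branches do not all coincide, then two branch spaces $W,W'$ satisfy $\dim(W\cap W')=d-1$.*

*Proof.* (i) Openness is clear. Given fewer than $\dim F$ independent points, some nonzero $w\in F$ vanishes at all of them, and any point of the dense set $\{w\ne0\}$ may be added.

(ii) By (UC), the closures of $\{w>0\}$ and $\{w<0\}$ cover $O$. Both meet $O$, so they have a common point in $O$.

(iii) Some bipartitions $B,B'$ that differ in a single index have $L_B\neq L_{B'}$. Both branches have codimension at most one in the subspace defined by their common equations. Being distinct and of equal dimension, both are hyperplanes of that subspace. Finally, $v\mapsto\langle a(\cdot),v\rangle$ is injective. □

## 3. M-STATIONARITY AND BALANCED SETS

The following criterion needs no further assumption on $T$ or $a$. Put $\Sigma=\{\pm1\}$ for the class $\mathscr C_\pm$, and $\Sigma=\{1\}$ for $\mathscr C_+$.

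**Theorem 3.1.** *For either class, M-stationarity is sufficient at $\bar x$ if and only if all branch spaces have the same balanced subsets of $T\times\Sigma$.*

*Proof.* Suppose that the balanced sets agree and that (2.1) holds. Choose $B$ with $\lambda^H_i=0$ on $B_1$ and $\lambda^G_i=0$ on $B_2$. By Lemma 2.1, there is a finite relation

$$\sum_r\alpha_r\xi_r\,w(t_r)=0\qquad\forall w\in W_B,\tag{3.1}$$

where $\alpha_r>0$ and $\xi_r$ is a subgradient of $\psi_{j_r}(t_r,\cdot)$ at $\langle a(t_r),\bar x\rangle$. The value of $\psi_{j_r}$ there is $f_{j_r}(\bar x)$ if $j_r\ge1$, and $0$ if $j_r=0$. At least one $j_r$ is positive.

Let $x\in\Pi$ be so close to $\bar x$ that $H_i(x)\ne0$ on $I_G$ and $G_i(x)\ne0$ on $I_H$. Then $w'=\langle a(\cdot),x-\bar x\rangle$ belongs to some $W_{B'}$. Assume that $f(x)<f(\bar x)$. The subgradient inequality gives $\xi_rw'(t_r)\le0$ for all $r$, strictly when $j_r\ge1$. Hence $\sigma w'(t)\le0$ on

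$$A=\{(t_r,\operatorname{sgn}\xi_r):\xi_r\ne0\},$$

with strict inequality at some element.

By (3.1), $A$ carries a relation on $W_B$ with all coefficients positive. That element therefore lies in a subset $A_0\subset A$ that is minimal balanced on $W_B$. Then $A_0$ is also minimal balanced on $W_{B'}$, where it carries a relation with all coefficients positive. Applying this relation to $w'$ gives a contradiction.

Conversely, let $A\subset T\times\Sigma$ be balanced on $W_B$ but not on $W_{B'}$. Let $b_\sigma(t)$ be the distance from $t$ to $\{s:(s,\sigma)\in A\}$, with $b_\sigma=1$ if this set is empty. Take $\psi_0=-1$ and

$$\psi_j(t,y)=\max_{\sigma\in\Sigma}\big[\sigma\,(y-\langle a(t),\bar x\rangle)-b_\sigma(t)\big],\qquad j=1,\dots,m.$$

Then $f_j(\bar x)=0$, and $\partial f_j(\bar x)=\operatorname{co}\{\sigma a(t):(t,\sigma)\in A\}$ meets $L_B^\perp$. Thus $\bar x$ is M-stationary.

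Gordan's theorem provides $v\in L_{B'}$ with $\sigma\langle a(t),v\rangle<0$ on $A$. This inequality persists on a neighbourhood of $A$ in $T\times\Sigma$, outside which $b_\sigma(t)$ is bounded away from zero. For small $\varepsilon>0$, the point $\bar x+\varepsilon v$ is therefore feasible and satisfies $f(\bar x+\varepsilon v)<f(\bar x)$. □

## 4. CHARACTERIZATION OF SUFFICIENCY

Throughout this section we assume (UC), and all function spaces are subspaces of $\mathscr E$.

### 4.1. Two-sided programs

Here $T$ is connected and locally connected and has more than one point. We begin with the trisecant lemma.

**Lemma 4.1.** *Let $U\subset W\subset E$ have dimensions $2,3,4$, and let $Q_1,Q_2,Q_3$ be closures of nonempty connected open subsets of $T$. Assume that*

- *any two points taken from different sets $Q_i$ are independent on $U$;*
- *every triple in $Q_1\times Q_2\times Q_3$ that is dependent on $W$ is dependent on $E$.*

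*Then no function in $W$ takes both signs on each of $Q_1,Q_2,Q_3$.*

*Proof.* For $r\in Q_1\times Q_2\times Q_3$, the three evaluations satisfy exactly one relation on $U$, up to a factor. Its coefficients $c_i(r)$ may be taken to be signed $2\times2$ minors in a fixed basis of $U$. They are continuous and nonzero, so each has a constant sign $\sigma_i$. If a nonzero function of $W$ vanishes at $r_1,r_2,r_3$, the triple is dependent on $E$. Uniqueness of the relation on $U$ then gives

$$c_1(r)e(r_1)+c_2(r)e(r_2)+c_3(r)e(r_3)=0\qquad\forall e\in E.\tag{4.1}$$

Call a function of $W$ *crossing* if it takes both signs on each $Q_i$. This is an open condition, and a crossing function has a zero in each $Q_i$. Suppose that $w_0$ is crossing.

*Step 1. There are a crossing $w$, a nonzero $e\in E$, common zeros $s_i\in Q_i$ of $w$ and $e$, and $\varepsilon>0$ such that $\sigma_1e\ge0$ on $Q_1\cap\{|w|<\varepsilon\}$.*

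Take a zero $s_3\in Q_3$ of $w_0$. Choose $u\in U\setminus\{0\}$ and $e_0\in E\setminus W$, both vanishing at $s_3$. Since $u$ has no zero on $Q_1\cup Q_2$, we may put $\theta=w_0/u$ there. Fix $\rho>0$ such that $w_0-\tau u$ is crossing for $|\tau|\le\rho$.

For such $\tau$, the function $\theta$ takes the value $\tau$ on both $Q_1$ and $Q_2$. If $r_1\in Q_1$ and $r_2\in Q_2$ are such points, then (4.1) holds for $(r_1,r_2,s_3)$. Applied to $e_0$ and to $u$, it yields

$$e_0(r_1)/u(r_1)=e_0(r_2)/u(r_2).$$

Hence $e_0/u=\Phi\circ\theta$ on $Q_1\cap\{|\theta|\le\rho\}$ for some function $\Phi$ on $[-\rho,\rho]$. The graph of $\Phi$ is compact, so $\Phi$ is continuous.

The difference between $\Phi$ and its chord attains its maximum or its minimum at an interior point $\tau$. Thus there are $\alpha,\beta$ such that $\Phi(y)-\alpha-\beta y$ vanishes at $\tau$ and does not change sign on $[-\rho,\rho]$. Put

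$$w=w_0-\tau u,\qquad e=\pm(e_0-\alpha u-\beta w_0),\qquad\varepsilon=(\rho-|\tau|)\min_{Q_1}|u|.$$

Then $e\notin W$, so $e\ne0$. Since $u$ has constant sign on $Q_1$, the required inequality holds for one choice of sign. Let $s_1\in Q_1$ and $s_2\in Q_2$ be zeros of $w$. The function $e$ vanishes at $s_1$ and $s_3$, hence at $s_2$ by (4.1).

*Step 2. Let $\{i,j,k\}=\{1,2,3\}$ and $\kappa=\pm1$. If $\kappa\sigma_ie\ge0$ on $Q_i\cap\{|w|<\varepsilon_1\}$ for some $\varepsilon_1>0$, then $\kappa\sigma_je\le0$ on $Q_j\cap\{|w|<\varepsilon_2\}$ for some $\varepsilon_2>0$.*

Let $z\in U\setminus\{0\}$ vanish at $s_k$. It is bounded away from zero on $Q_j$. For $r_j\in Q_j$, put $\gamma=w(r_j)/z(r_j)$. If $|w(r_j)|$ is small enough, then $w-\gamma z$ is crossing and $|\gamma|\max|z|<\varepsilon_1$. So $w-\gamma z$ has a zero $r_i\in Q_i$, and $|w(r_i)|<\varepsilon_1$. It also vanishes at $r_j$ and $s_k$. Since $e(s_k)=0$, relation (4.1) becomes $c_ie(r_i)+c_je(r_j)=0$, which proves the claim.

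*Step 3.* Apply Step 2 to $(i,j)=(1,2)$ and $(1,3)$. Where $|w|$ is small, we get $\sigma_2e\le0$ on $Q_2$ and $\sigma_3e\le0$ on $Q_3$. Applying it to $(2,3)$ with $\kappa=-1$ gives $\sigma_3e\ge0$ on $Q_3$ where $|w|$ is small. Thus $e$ vanishes on a relative neighbourhood of $s_3$ in $Q_3$. As $Q_3$ is the closure of an open set, this neighbourhood contains a nonempty open subset of $T$, contrary to (UC). □

For a space $W$ of dimension $d$, consider the following property.

**(N)** If $w\in W\setminus\{0\}$ vanishes at $d-1$ points independent on $W$, then $w$ has no nodal zero outside these points.

**Lemma 4.2.** *Let $W,W'$ have dimension $d\ge3$, and let $U=W\cap W'$ have dimension $d-1$. If $W$ is separating and $W,W'$ have the same dependent sets, then $W$ satisfies (N).*

*Proof.* Suppose that $w$ vanishes at independent points $s_1,\dots,s_{d-1}$ and has a further zero $s_0$ which is nodal. Add a point $s_d$ so that $s_1,\dots,s_d$ are independent, and let $w_1,\dots,w_d$ be the dual basis of $W$. We may take $w=w_d$. Then

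$$\delta_{s_0}=\sum_{i<d}w_i(s_0)\,\delta_{s_i}\quad\text{on }W.\tag{4.2}$$

Since $W$ is separating, at least two coefficients are nonzero, say the first two. Choose a connected open neighbourhood $O$ of $s_0$ such that $w_1w_2$ has no zero on its closure.

The dual basis depends continuously on the points. By Lemma 2.2(i), a small displacement makes $s_1,\dots,s_{d-1}$ independent on $U$, while the new $w_1w_2$ has no zero in $O$ and the new $w=w_d$ takes both signs there. By Lemma 2.2(ii), we may replace $s_0$ by a nodal zero of $w$ in $O$. Then (4.2) holds again, with $w_1(s_0)w_2(s_0)\ne0$.

Let $U_0,W_0,W_0'$ consist of the functions in $U,W,W'$ that vanish at $s_3,\dots,s_{d-1}$, and put $E_0=W_0+W_0'$. These four spaces have dimensions $2,3,3,4$. By (4.2), any two of $s_0,s_1,s_2$ are independent on $U_0$. Choose closures $Q_0,Q_1,Q_2$ of small connected open neighbourhoods of these points such that this remains true for points from different $Q_i$. In particular, the $Q_i$ are disjoint and avoid $s_3,\dots,s_{d-1}$.

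A triple in $Q_0\times Q_1\times Q_2$ is dependent on $W_0$ exactly when its union with $\{s_3,\dots,s_{d-1}\}$ is dependent on $W$. The same holds for $W_0'$ and $W'$. So a triple dependent on $W_0$ is dependent on $W_0'$. Both relations are multiples of the unique relation on $U_0$, and hence the triple is dependent on $E_0$.

For $i=1,2$, use (UC) to choose $r_i\in Q_i$ with $w(r_i)\ne0$. Take $z\in U_0$ with $z(s_i)=-w(r_i)$ for $i=1,2$. For small $\varepsilon>0$, the function $w+\varepsilon z\in W_0$ takes both signs on each of $Q_0,Q_1,Q_2$. This contradicts Lemma 4.1. □

**Lemma 4.3.** *If a separating space $W$ satisfies (N), then $T$ is homeomorphic to a compact interval or a circle, and $W$ is a Haar space.*

*Proof.* Let $d=\dim W\ge2$, let $s_1,\dots,s_{d-1}$ be independent on $W$, and let $w\in W\setminus\{0\}$ vanish at these points. Choose $z\in W$ with $z(s_1)=1$ and $z(s_i)=0$ for $2\le i\le d-1$. On a connected open neighbourhood $O$ of $s_1$ where $z>0$, put $\theta=w/z$. By (UC), $\theta$ is constant on no nonempty open set.

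We claim that $\theta$ is injective. Let $\tau$ be an interior point of the interval $\theta(O)$. Then $w-\tau z$ has a nodal zero $r_0\in O$. If it had another zero $r\in O$, the independent zeros $r,s_2,\dots,s_{d-1}$ and the nodal zero $r_0$ would violate (N). So interior values are taken only once.

If an endpoint $\tau$ of $\theta(O)$ were taken at two points, choose disjoint connected open neighbourhoods of them in $O$. Their images are nondegenerate subintervals of $\theta(O)$ containing $\tau$. They share an interior value, which is impossible. This proves the claim.

Every point of $T$ can serve as $s_1$, because $\delta_t\neq0$ for all $t$. So every point has a compact connected neighbourhood homeomorphic to a nondegenerate interval. Thus $T$ is a compact connected one-dimensional manifold, possibly with boundary, that is, an arc or a circle. Injectivity of $\theta$ also shows that $s_1$ is a nodal zero of $w$ unless it is an endpoint of $T$.

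Suppose that $W$ is not Haar. Then it has a minimal dependent set $S$ with $3\le|S|\le d$. Choose $s_1\in S$ that is not an endpoint of $T$, and $s_0\in S\setminus\{s_1\}$. Extend $S\setminus\{s_0\}$ to independent points $s_1,\dots,s_{d-1}$. The corresponding $w$ vanishes at $s_0$ too, and $s_1$ is nodal. But $s_0,s_2,\dots,s_{d-1}$ are also independent, since $s_1$ has a nonzero coefficient in the relation on $S$. This contradicts (N). □

We can now prove the main result.

**Theorem 4.1.** *Let the compact metric space $T$ be connected and locally connected, with more than one point. Assume (UC), and assume that some branch space at $\bar x$ is separating. Then M-stationarity is sufficient at $\bar x$ for $\mathscr C_\pm$ if and only if one of the following holds:*

*(a) all branches $L_B$ coincide;*

*(b) all branch spaces $W_B$ are Haar spaces of the same dimension.*

*Case (b) can occur only if $T$ is an arc or a circle.*

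*Proof.* Suppose that M-stationarity is sufficient. A finite subset of $T$ is dependent exactly when some choice of signs makes it balanced. By Theorem 3.1, all branch spaces have the same dependent sets. Hence they have a common dimension $d\ge2$, all are separating, and all are Haar as soon as one is.

If $d=2$, then (b) holds. If $d\ge3$ and (a) fails, take $W,W'$ from Lemma 2.2(iii). Lemmas 4.2 and 4.3 show that $W$ is Haar, so (b) holds.

Conversely, (a) gives sufficiency by Theorem 3.1. Assume (b). A Haar space satisfies (N), so $T$ is an arc or a circle by Lemma 4.3. Any finite subset of $T$ lies on an arc, along which the determinant of the evaluations has constant sign on increasing $d$-tuples. By Cramer's rule, the minimal balanced sets are the pairs $\{(t,1),(t,-1)\}$ and the sets of $d+1$ distinct points whose signs alternate along such an arc. This description does not depend on the branch, and Theorem 3.1 applies. □

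The next three examples show the Haar case, its failure, and the role of (UC).

**Example 4.1.** Let $T=[1,2]$ and $a(t)=(1,t,\dots,t^{n-1})$. Let the $G_i,H_i$ be $2l$ distinct coordinates, with $n-l\ge2$ and no equality constraints. By Descartes' rule of signs, every set of monomials spans a Haar space on $T$, so (b) holds at every $\bar x$.

Take the single objective $f(x)=\max_t|\langle a(t),x\rangle-\varphi(t)|$, with $\varphi\in C(T)$, $f(\bar x)>0$ and $\psi_0=-1$. Let $N$ be the largest number of extremal points at which the error alternates in sign. By Lemma 2.1 and the description of balanced sets above,

$$\bar x\text{ is M-stationary}\iff N\ge n-l+1,\qquad\bar x\text{ is S-stationary}\iff N\ge n-l+|I_{GH}|+1.$$

If $I_{GH}\ne\emptyset$ and $N=n-l+1$, Theorem 4.1 thus certifies a local minimizer that has no S-multiplier.

**Example 4.2.** Let $T=[-1,1]$, $a(t)=(1,t,t^2,t^3)$ and $\bar x=0$, with the single constraint $x_3x_4=0$. The branch space $\operatorname{span}\{1,t,t^3\}$ is not Haar. Take $f$ as above with $\varphi(t)=2t^2-1$. The functional $\delta_{-1}-2\delta_0+\delta_1$ annihilates this branch space, so $\bar x$ is M-stationary. However, $x_\varepsilon=\varepsilon(-1,0,2,0)$ is feasible and $f(x_\varepsilon)=1-\varepsilon<f(\bar x)$ for $0<\varepsilon\le1$.

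**Example 4.3.** In Example 4.2, replace $a$ by $(1,t,t_+^2,t_+^3)$, where $t_+=\max\{t,0\}$. The two branch spaces are distinct and separating, and neither is Haar. On an increasing triple, both evaluation determinants vanish if the triple lies in $[-1,0]$, and both are positive otherwise. The spaces therefore have the same balanced sets, and M-stationarity is sufficient. So (UC) cannot be omitted from Theorem 4.1.

**Remark 4.1.** Equality of balanced sets alone does not force the Haar property: $W$ and $\omega W$ have the same balanced sets for every positive $\omega\in C(T)$. The rigidity comes from the switching structure, through Lemma 2.2(iii).

### 4.2. One-sided programs

We need a $C^1$ form of the classical general position theorem for curves [12], and include its short proof. Call a subset of a cube *thin* if it lies in the union of a closed nowhere dense set and a null set. A finite union of thin sets is thin and has empty interior.

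**Lemma 4.4.** *Let $T=[0,1]$, let $a$ be $C^1$, let $F\subset\mathscr E$ be a subspace, and let $2\le p\le\dim F-2$. Consider the tuples $(s_1,\dots,s_p)$ for which $\delta_t=\sum_i\mu_i\delta_{s_i}$ on $F$ for some $t\in T$, with all $\mu_i\ne0$. These tuples form a thin set.*

*Proof.* Let $\delta_s'$ denote evaluation of the derivative at $s$. On any subspace of $\mathscr E$ of dimension at least two, $\delta_s$ and $\delta'_s$ are independent for a dense set of $s$. Otherwise the Wronskian of two independent functions would vanish on an interval. Their quotient would then be constant on a subinterval, contrary to (UC).

Applying this twice, and then Lemma 2.2(i), we see that

$$\delta_{s_1},\dots,\delta_{s_p},\ \delta'_{s_1},\ \delta'_{s_2}$$

are independent on $F$ for all $s$ in an open dense set $D\subset(0,1)^p$.

Extend $a$ to a $C^1$ map on $\mathbb R$, and consider

$$\Psi(s,t,\mu)=\delta_t-\sum_i\mu_i\delta_{s_i}\in F^*,$$

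a $C^1$ map of $2p+1$ variables. Where $s\in D$ and $\mu_1\mu_2\ne0$, its partial derivatives in $\mu_1,\dots,\mu_p,s_1,s_2$ are independent. Its zeros in that region are thus covered by countably many $C^1$ manifolds of dimension $(2p+1)-(p+2)=p-1$. Their projections to $s\in\mathbb R^p$ are null sets. □

For a space $W$, let $T^{\mathrm{op}}$ be the set of those $t$ for which $\delta_t=-\kappa\delta_s$ on $W$ for some $s\in T$ and $\kappa>0$. At these indices a one-sided system acts as a two-sided one.

**Theorem 4.2.** *Assume (UC). Suppose that either $T=[0,1]$ and $a$ is $C^1$, or $T$ is the closure of a bounded connected open set $\Omega\subset\mathbb R^\nu$ in which $a$ is real analytic. Suppose that some branch space $W$ at $\bar x$ satisfies the following conditions:*

*(i) every nonzero $w\in W$ takes a positive value;*

*(ii) $\delta_t\ne0$ on $W$ for all $t$, and $T^{\mathrm{op}}$ has empty interior.*

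*Then M-stationarity is sufficient at $\bar x$ for $\mathscr C_+$ if and only if all branches coincide.*

Condition (i) says that $v\mapsto\max_t\langle a(t),v\rangle$ is coercive on the branch. Condition (ii) holds whenever $W$ is separating.

*Proof.* By Theorem 3.1, it is enough to derive a contradiction from the assumption that all branch spaces have the same balanced subsets of $T$ while the branches do not all coincide. Let $d=\dim W$. By (ii) and compactness, $d\ge1$ and $T^{\mathrm{op}}$ is closed.

*Step 1.* Call $(t_0,\dots,t_d)$ a *simplex* if $0$ is interior to $\operatorname{co}\{\delta_{t_0},\dots,\delta_{t_d}\}$ in $W^*$. This is an open condition, and a simplex is a minimal balanced set. By (i), $0$ is interior to the convex hull of finitely many evaluations. After a small displacement, any $d$ of them are independent, and Carathéodory's theorem then yields a simplex.

Let $W'$ be any branch space. A simplex of $W$ is minimal balanced on $W'$, so $\dim W'\ge d$. If some nonzero $w'\in W'$ were nonpositive, the dense set $\{w'<0\}$ would contain a simplex of $W$, which could not be balanced on $W'$. So $W'$ satisfies (i). It also satisfies (ii), which concerns only balanced sets with at most two elements. By symmetry, $\dim W'=d$.

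By Lemma 2.2(iii), we may now choose the branch spaces $W,W'$ so that $U=W\cap W'$ has dimension $d-1$. By (ii), $W$ has a simplex disjoint from $T^{\mathrm{op}}$.

*Step 2.* In the analytic case, take this simplex inside $\Omega$, and take finitely many further points of $\Omega$ at which the values of $a$ span $\mathbb R^n$. Join all these points by a path in $\Omega$, and approximate it uniformly by a polynomial path $\gamma:[0,1]\to\Omega$. If the approximation is close enough, $\gamma$ passes through a simplex disjoint from $T^{\mathrm{op}}$, and the values of $a\circ\gamma$ span $\mathbb R^n$. Being analytic, $a\circ\gamma$ satisfies (UC).

Composition with $\gamma$ preserves the dimensions of $W,W',U$, the equality of the balanced sets, and the condition $\delta_t\ne0$. The new space $W$ still has a simplex disjoint from its set $T^{\mathrm{op}}$. Step 3 uses only these properties, so we may assume that $T=[0,1]$ and that $a$ is $C^1$.

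*Step 3.* Let $(t_0,\dots,t_d)$ be a simplex disjoint from $T^{\mathrm{op}}$. Displace $t_1,\dots,t_d$ slightly so that, in addition:

- for $2\le p\le d-2$, each $p$-subtuple avoids the thin set of Lemma 4.4 for $F=W$;
- if $d\ge3$, each $(d-1)$-subtuple is independent on $U$ and avoids the thin set for $F=W+W'$, which has dimension $d+1$.

Let $w_1,\dots,w_d\in W$ be the basis dual to $t_1,\dots,t_d$. The continuous function $\max_iw_i$ is negative at $t_0$ and equals $1$ at $t_1$, so it vanishes at some $t$. With $P=\{i:w_i(t)<0\}$, we have $|P|\le d-1$ and

$$\delta_t=\sum_{i\in P}w_i(t)\,\delta_{t_i}\quad\text{on }W.\tag{4.3}$$

Since $\delta_t\ne0$ and $t_i\notin T^{\mathrm{op}}$, we have $|P|\ge2$. The first displacement condition then forces $|P|=d-1$.

By (4.3), the set $\{t\}\cup\{t_i:i\in P\}$ is balanced on $W$, hence on $W'$. On $U$ it satisfies only one relation, up to a factor. Therefore (4.3) holds on $W'$, and so on $W+W'$. This contradicts the second displacement condition. □

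## 5. DUALITY

The dual problems of [1] have variables $(u,\lambda,\lambda^g,\lambda^h,\lambda^G,\lambda^H)$. These must satisfy (2.1) with $\bar x$ replaced by $u\in\mathbb R^n$ and all index sets evaluated at $u$. Put

$$\ell=\sum_{t\in T(u)}\lambda^g_tg_t(u)+\sum_k\lambda^h_kh_k(u)+\sum_i\big(\lambda^G_iG_i(u)+\lambda^H_iH_i(u)\big).$$

The Wolfe dual maximizes $f(u)+\ell\cdot(1,\dots,1)$. The Mond-Weir dual maximizes $f(u)$ under the additional constraint $\ell\ge0$.

We say that *local weak duality* holds if, for every dual feasible point, no $x\in\Pi$ near $u$ has $f(x)$ strictly below the dual objective in every component. This is the conclusion of [1, Theorems 5.1 and 5.3].

**Theorem 5.1.** *For either class $\mathscr C_\pm$ or $\mathscr C_+$, the following are equivalent:*

*(i) local weak Wolfe duality holds for every problem of the class;*

*(ii) local weak Mond-Weir duality holds for every problem of the class;*

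*(iii) at every $\bar x$ satisfying the equality and switching constraints, the branch spaces have the same balanced subsets of $T\times\Sigma$.*

*At points where the assumptions of Theorem 4.1 hold, the condition in (iii) for $\mathscr C_\pm$ means (a) or (b) of that theorem. At points where those of Theorem 4.2 hold, the condition for $\mathscr C_+$ means that the branches coincide.*

*Proof.* Since $\Pi$ is closed, dual points with $u\notin\Pi$ impose no condition. If $u\in\Pi$, every term of $\ell$ vanishes by (2.1). Both dual objectives then equal $f(u)$, and dual feasibility means that the multipliers certify M-stationarity of $u$. So each of (i) and (ii) says that M-stationarity is sufficient at every point. It remains to apply Theorems 3.1, 4.1 and 4.2. □

**Remark 5.1.** Every problem (1.1)-(1.2) meets the invexity assumptions of [1, Theorems 5.1 and 5.3] with kernel $\eta(x,u)=x-u$. Example 4.2 is therefore a counterexample to those statements as printed. Within our two classes, condition (iii) is exactly what has to be added.

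## 6. CONCLUSION

For convex semi-infinite minimax programs with affine switching constraints, M-stationarity is sufficient throughout a class precisely when the branch spaces have the same balanced sets. Under our connectedness, separation and unique continuation assumptions, distinct branches achieve this in the two-sided class exactly when they are Haar spaces of equal dimension. In particular, they never do when the index set is a square or a cube. Under the assumptions of Theorem 4.2, they never do in the one-sided class. We have not classified one-sided systems with merely continuous $a$, or those for which $T^{\mathrm{op}}$ has interior points. Nonlinear switching functions also remain to be studied.
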